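\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\arabic*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{A Universal Energy Guarantee for Local Solutions of\\
Multi-Marginal Optimal Transport with Coulomb Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

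\begin{document}
\maketitle

\begin{abstract}
The Monge-like ansatz of Hu, Chen and Liu turns multi-marginal optimal transport with Coulomb cost into a nonconvex program. We ask how much is lost at a solution of this program that is only local, and measure the loss on the indirect energy. On equal-mass meshes in two and three dimensions, every strict local minimizer captures at least $1/41$ of the optimal indirect energy once the first electron has been optimally reassigned. This holds for every density and every number $N$ of electrons, up to an explicit mesh error. Without the reassignment, the fraction is at least $1/41-O(N^{-1/3})$ on shape-regular meshes. It is at least $(\sqrt2-1)/2$ when the transport maps form a cyclic group. In contrast, Karush--Kuhn--Tucker points of the penalized program can capture as little as $O(1/N)$. The proofs also yield an explicit functional that determines the optimal indirect energy of every density up to a universal factor, and a matching form of Baxter's electrostatic inequality.
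\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the quality of local solutions of the multi-marginal optimal transport (MMOT) problem that describes strictly correlated electrons \cite{BDG,CFK,SGS}. Let $N\ge2$, let the density $\rho$ be a nonnegative measure of mass $N$ on $\R^3$, and put $\mu:=\rho/N$. Planar densities are regarded as measures on a plane in $\R^3$. A \emph{plan} is a probability measure $\gamma$ on $(\R^3)^N$ whose marginals all equal $\mu$. The problem is
\begin{equation}\label{eq:mmot}
E^*:=\min_\gamma E(\gamma),\qquad E(\gamma):=\int\sum_{i<l}\frac1{|x_i-x_l|}\dd\gamma .
\end{equation}

In \cite{HCL}, Hu, Chen and Liu restricted \eqref{eq:mmot} to the Monge-like plans
\begin{equation}\label{eq:ansatz}
\gamma=\mu(\mathrm dx_1)\,\gamma_2(x_1,\mathrm dx_2)\cdots\gamma_N(x_1,\mathrm dx_N)
\end{equation}
and discretized the kernels $\gamma_i$ on cells of roughly equal mass. We take the masses exactly equal. Thus $e_1,\dots,e_K\subset\R^d$, $d\in\{2,3\}$, are disjoint bounded cells of positive volume, and $\rho$ is constant on each cell, with mass $m:=N/K$ there. Let $c_{jk}$ be the mean of $1/|x-y|$ over $e_j\times e_k$. It is finite also for $j=k$, because $d\ge2$. After rescaling the unknowns and dividing the objective by $N$, the program of \cite{HCL} becomes
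\begin{equation}\label{eq:mpgcc}
\begin{array}{cl}
\displaystyle\min_{P_2,\dots,P_N}&\displaystyle E(P):=\frac1K\sum_{j=1}^K\ \sum_{1\le i<l\le N}\ \sum_{k,k'}P_{i,jk}\,P_{l,jk'}\,c_{kk'}\\[3ex]
\text{s.t.}&P_i\in\R^{K\times K}\text{ is doubly stochastic},\quad \langle P_i,P_l\rangle=0\quad(1\le i<l\le N),
\end{array}
\end{equation}
where $P_1:=I$. This is a mathematical program with generalized complementarity constraints (MPGCC). Each $P$ defines a plan with energy $E(P)$. One draws a row $j$ uniformly and then, independently for each $i$, places electron $i$ uniformly in $e_k$ with probability $P_{i,jk}$. The \emph{penalty problem} of \cite{HCL} drops the constraints $\langle P_i,P_l\rangle=0$ for $i,l\ge2$ and replaces $c_{kk}$ by $\beta/(m|e_k|^2)$, where $\beta>0$.

On fine meshes these problems are solved by local methods, and global optimality of the output is usually not certified. This raises the following question.
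\begin{quote}
\emph{How much of the optimum does a local solution of \eqref{eq:mpgcc} retain, whatever the density, the number of electrons and the initial point?}
\end{quote}
The total energy is a poor measure here, since for large systems it is dominated by the explicit Hartree energy $U$. Density functional theory needs the remainder $E^*-U$, called the indirect energy. We therefore study the \emph{gain}
\begin{equation}\label{eq:gain}
G(\gamma):=U-E(\gamma),\qquad G^*:=U-E^*,\qquad U:=\frac12\iint\frac{\dd\rho(x)\dd\rho(y)}{|x-y|}.
\end{equation}
For a fixed smooth shape $\mu$ in $\R^3$, the optimal gain is of order $N^{4/3}$ \cite{CP,LLS18}. Independent electrons gain only $U/N$, which is of order $N$. The issue is whether a local solution can be nearly as poor as that.

\subsection{Optimization Background}

In \cite{HCL}, a proximal block coordinate descent method was shown, under suitable assumptions, to converge to a Karush--Kuhn--Tucker (KKT) point of the penalty problem. It converges to a global minimizer if it starts close enough to one. In \cite{HL}, the penalty was proved to be exact. In \cite{HLLM}, sampling-based block methods were developed, with bounds on their stationarity residuals. These results do not compare the energy of an arbitrary stationary point with the optimum, and we know of no such comparison elsewhere.

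More is known about the optimal value. Monge plans approach it \cite{CD}, although a recent preprint \cite{OAI} gives a smooth density for which none attains it. The Lieb--Oxford inequality \cite{LO} bounds $G^*$ from above by a multiple of $\int\rho^{4/3}$. In \cite{LLS22}, it was pointed out that this bound cannot be reversed for general densities. The general lower bound recorded there is $G^*\ge U/N$.

\subsection{Contributions}

We obtain three results.
\begin{enumerate}
\item \emph{Local solutions capture a universal fraction of the optimal gain.}

Up to a mesh error, every strict local minimizer of \eqref{eq:mpgcc} has gain at least $G^*/41$ after one linear assignment step for the first electron. That step is asymptotically unnecessary as $N\to\infty$. For cyclic maps it is never necessary, and the fraction exceeds one fifth (Theorem~\ref{thm:local}). These bounds follow from estimates that also cover inexact solutions (Theorem~\ref{thm:error}).

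\item \emph{The KKT conditions alone give no such guarantee.}

For every density, the penalty problem has a KKT point with gain at most $3U/N$ (Proposition~\ref{prop:kkt}).

\item \emph{Two inequalities for Coulomb systems.}

The optimal gain lies between $\frac3{25}\Psi$ and $\Psi$ for an explicit functional $\Psi$ of the density (Corollary~\ref{cor:two}). The energy of a neutral system of unit charges is bounded below in terms of a maximum-weight matching (Theorem~\ref{thm:electro}).
\end{enumerate}

\subsection{Further Remarks}

\noindent\textbf{Sources of the method.}
Cevallos, Eisenbrand and Zenklusen \cite{CEZ} analyzed local search for max-sum diversification by summing exchange inequalities along a matching and applying an inequality of negative type. Our bound for cyclic maps adapts that idea. Their argument does not apply directly, because the Coulomb kernel is singular. In the general case there is a second obstacle: each electron has its own marginal constraint, and hence its own multiplier.

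We decompose the kernel into balls as Fefferman and de la Llave did \cite{FL}. The bound $G^*\le\Psi$ is the standard use of such decompositions \cite{HS,LSY}, and only its converse is claimed here. Charges in balls also underlie the approximate functional of \cite{WG}. Theorem~\ref{thm:electro} descends from the inequalities of Onsager \cite{On}, Baxter \cite{Ba}, and Lieb and Yau \cite{LY}, and its constant already occurs in the last of these. Its proof uses Lipschitz duality for matchings, as in the minimal connections of \cite{BCL}.

\medskip\noindent\textbf{Scope.}
The constants are not optimized. Their interest lies in their independence of $N$ and $\rho$, since for small $N$ even independent electrons capture the fraction $1/N$. We do not treat $d=1$, where $U=\infty$, or cells of unequal mass. Non-strict local minimizers are covered when their blocks are permutation matrices.

\subsection{Outline}

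Section~\ref{sec:states} defines stationary states and their multipliers. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} shows their limits, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:prelim}--\ref{app:proofs}.

\subsection{Notations}

We write $\x=(x_1,\dots,x_N)$ for a random configuration with law $\gamma$, and $\E$, $\PP$ for expectation and probability. We abbreviate $E(\gamma)$ and $G(\gamma)$ to $E$ and $G$. The closed ball in $\R^3$ with center $z$ and radius $r$ is $B(z,r)$. The positive, negative and fractional parts of a number $t$ are $t_+$, $t_-$ and $\{t\}$.

\section{Stationary States and Their Multipliers}\label{sec:states}

\subsection{Two Settings}

We treat the continuous and the discrete problem together.

\medskip\noindent\textbf{Continuous setting.}
Here $\rho$ is any measure of mass $N$ with $U<\infty$, and a \emph{state} is any plan of finite energy. The variables $\x$ and $y$ range over the supports of $\gamma$ and $\rho$. We put $w(x,y):=1/|x-y|$ and $m=\theta=\eps:=0$, and call every $y$ \emph{vacant} for $\x$.

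\medskip\noindent\textbf{Discrete setting.}
Here $\rho$ and the cells are as in \eqref{eq:mpgcc}. With $h:=\max_k\diam e_k$, put
\[
\theta:=h\,\|\rho\|_\infty^{1/d},\qquad \eps:=N\|\rho\|_\infty^{1/d}\sqrt\theta .
\]
Thus $\theta$ is the mesh size in units of the interelectronic distance. We assume $\theta\le1/2$, so that $m\le\theta^d\le1/4$. A \emph{state} is a feasible point of \eqref{eq:mpgcc} whose blocks are the matrices of permutations $\sigma_i$, and we identify it with its plan. The variable $\x$ ranges over $\bigcup_j\prod_ie_{\sigma_i(j)}$, and $y$ over $\bigcup_ke_k$. We put $w(x,y):=c_{jk}$ for $x\in e_j$ and $y\in e_k$. We call $y$ \emph{vacant} for $\x$ if its cell contains no $x_l$.

\medskip
In both settings $G^*$ refers to the minimum \eqref{eq:mmot} over all plans with density $\rho$. In particular, it is at least the gain of a global minimizer of \eqref{eq:mpgcc}. Let $F:=\{(\x,y):y\text{ is vacant for }\x\}$. In a discrete state, each row occupies $N$ cells and each cell is occupied in $N$ rows. Hence, in both settings,
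\begin{equation}\label{eq:sections}
\int\one_F(\x,y)\dd\mu(y)=1-m\quad\text{for all }\x,\qquad \E\,\one_F(\x,y)=1-m\quad\text{for all }y.
\end{equation}

Let $L\ge2$ be the least integer such that
\begin{equation}\label{eq:quasi}
\min\{w(x,y),w(y,z)\}\le L\,w(x,z)\qquad\text{for all }x,y,z.
\end{equation}
In the continuous setting $L=2$. On shape-regular meshes, $L$ is bounded in terms of $\max_k(\diam e_k)^d/|e_k|$ alone. Indeed, $D_{jk}:=\dist(e_j,e_k)+\diam e_j+\diam e_k$ satisfies the triangle inequality, and $c_{jk}$ is comparable with $1/D_{jk}$ because, for an absolute constant $C$,
\[
D_{jk}^{-1}\le c_{jk}\le\min\{\dist(e_j,e_k)^{-1},\,C|e_j|^{-1/d},\,C|e_k|^{-1/d}\}.
\]

\subsection{Block Problems}

For a given state, define
\[
V(\x,y):=\sum_lw(x_l,y),\qquad V_i(\x,y):=\sum_{l\ne i}w(x_l,y),\qquad E_i:=\E\,V_i(\x,x_i).
\]
In both settings,
\begin{equation}\label{eq:sums}
\sum_iE_i=2E,\qquad \E\int V(\x,y)\dd\rho(y)=2U.
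\end{equation}

The $i$-th \emph{block problem} keeps the joint law of the other electrons and couples electron $i$ to them, with marginal $\mu$, so as to minimize the energy. Let $\delta_i\ge0$ be the resulting decrease. In the continuous setting this is a two-marginal transport problem with cost $V_i$. For a Monge plan and $i\ge2$, it is the minimization over $\gamma_i$ in \eqref{eq:ansatz}. In the discrete setting it is the linear assignment problem for $\sigma_i$, in which the cells occupied by other electrons are forbidden. It makes sense for $i=1$ as well, since the rows can afterwards be renumbered to restore $P_1=I$.

\begin{definition}
A state is \emph{stationary} if $\delta_2=\dots=\delta_N=0$.
\end{definition}

\begin{lemma}\label{lem:local}
Every strict local minimizer of \eqref{eq:mpgcc} is a stationary state. So is every discrete state that is a local minimizer of \eqref{eq:mpgcc} or a KKT point of the penalty problem.
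\end{lemma}

\begin{proof}
Fix all blocks except $P_i$. The feasible matrices $P_i$ form a face of the Birkhoff polytope, on which $E$ is affine. A local minimizer is therefore optimal on this face. A strict one is also a vertex, hence a permutation matrix. A KKT point minimizes the penalized objective, which is affine in $P_i$, over a larger polytope, and the two objectives agree on the face.
\end{proof}

\emph{Multipliers} for a state are bounded Borel functions $\lambda_i(\x)$ and $u_i(y)$, $i=1,\dots,N$, with
\begin{equation}\label{eq:dual}
\lambda_i(\x)+u_i(y)\le V_i(\x,y).
\end{equation}
In the discrete setting, they depend only on the cells of their arguments, and \eqref{eq:dual} is required only when the cell of $y$ contains no $x_l$ with $l\ne i$. The \emph{residuals} are
\[
\Delta_i:=E_i-\E\lambda_i-\int u_i\dd\mu\ \ge0,\qquad \Delta:=\sum_{i=1}^N\Delta_i .
\]
For a nonnegative lower semicontinuous cost on a product of Polish spaces, the optimal transport cost is the supremum of the dual objective over bounded continuous pairs \cite[Theorem 5.10]{Vi}. This fact, or linear programming duality in the discrete setting, gives
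\begin{equation}\label{eq:inf}
\inf_{\lambda_i,u_i}\Delta_i=\delta_i .
\end{equation}

\section{Energy Analysis}\label{sec:main}

Give the set of balls $B=B(z,r)$ the measure $\mathrm d\tau:=\pi^{-1}r^{-5}\dd z\dd r$, and define
\begin{equation}\label{eq:Psi}
\Psi:=\frac12\int\psi\big(\rho(B)\big)\dd\tau(B),\qquad \psi(a):=a-\{a\}(1-\{a\}).
\end{equation}
This quantity depends only on $\rho$, and $\frac34\min\{a,a^2\}\le\psi(a)\le\min\{a,a^2\}$. Our first theorem bounds the optimal gain by the gain and the residual of an arbitrary state.

\begin{theorem}[Energy Guarantee -- Inexact Version]\label{thm:error}
In either setting, consider any state and any multipliers for it.
\begin{enumerate}
\item We have $G^*\le\Psi\le41\,G+21\,\Delta+60\,\eps$.
\item If $u_1=\dots=u_N$, then $G^*\le(2+2\sqrt2)\,G+(\tfrac32+\sqrt2)\,\Delta+35\,\eps$.
\end{enumerate}
\end{theorem}

The next theorem, combined with Lemma~\ref{lem:local}, answers the question of Section~\ref{sec:intro}. Note that $G+\delta_1$ is the gain after the block problem of the first electron has been solved once.

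\begin{theorem}[Energy Guarantee -- Exact Version]\label{thm:local}
In either setting, every stationary state satisfies
\begin{enumerate}
\item $\displaystyle G+\delta_1\ge\frac{\Psi}{41}-\frac32\eps\ge\frac{G^*}{41}-\frac32\eps$;
\item $\displaystyle G\ge\frac{\Psi}{41}-17L^2\,\frac UN-\frac32\eps$, where $\displaystyle\frac UN\le128\,N^{-1/3}\,\Psi$;
\item $\displaystyle G\ge\frac{\sqrt2-1}2\,G^*-8\eps$, provided that its plan is invariant under a transitive group of permutations of the electrons.
\end{enumerate}
\end{theorem}

The hypothesis of (3) holds for cyclic maps $x_i=T^{i-1}(x_1)$ with $T^N=\mathrm{id}$, the usual form of co-motion functions \cite{SGS}. It also holds for their discrete analogues $\sigma_i=\sigma^{i-1}$ with $\sigma^N=\mathrm{id}$.

The error $\eps$ is zero in the continuous setting, and it tends to zero under refinement of the mesh for a fixed bounded density. Meshes need not be finer, relative to the interelectronic distance, when $N$ is large. For example, for the uniform density on a cube in $\R^3$, the last inequality in (2) gives $\eps\le C\sqrt\theta\,\Psi$ with $C$ independent of $N$.

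For a global minimizer, the same method determines the indirect energy up to a constant factor.

\begin{corollary}[Two-Sided Bound]\label{cor:two}
For every $N$ and every $\rho$ with $U<\infty$, we have $\frac3{25}\Psi\le G^*\le\Psi$.
\end{corollary}

Theorem~\ref{thm:error}(2) rests on the following inequality.

\begin{theorem}[Electrostatic Inequality for Matchings]\label{thm:electro}
Let $x_1,\dots,x_N,y_1,\dots,y_N\in\R^3$ be distinct. Let $p_i,q_j\ge0$ satisfy $p_i+q_j\ge1/|x_i-y_j|$ for all $i,j$. Then
\[
\sum_{i<l}\frac1{|x_i-x_l|}+\sum_{j<k}\frac1{|y_j-y_k|}-\sum_{i,j}\frac1{|x_i-y_j|}\ \ge\ -\Big(\frac32+\sqrt2\Big)\Big(\sum_ip_i+\sum_jq_j\Big).
\]
\end{theorem}

By assignment duality, the least value of $\sum p_i+\sum q_j$ is $\max_\sigma\sum_i|x_i-y_{\sigma(i)}|^{-1}$. Baxter's inequality for unit charges corresponds to the choice $p_i=0$, $q_j=\max_i|x_i-y_j|^{-1}$, with constant $3$. There one charge can be the nearest neighbor of many others, whereas a matching uses it once.

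\section{Examples}\label{sec:examples}

\subsection{KKT Points with Vanishing Fraction}

Theorem~\ref{thm:local} does not extend to all KKT points of the penalty problem.

\begin{proposition}\label{prop:kkt}
On every equal-mass mesh with $K\ge2$ and for every $\beta>0$, the penalty problem has a KKT point whose plan has gain at most $3U/N$.
\end{proposition}

\begin{proof}
Minimize the penalized objective over the tuples $P_2=\dots=P_N=Q$, where $Q$ is doubly stochastic with zero diagonal. The objective is symmetric in the blocks. At such a tuple, each partial gradient is therefore $1/(N-1)$ times the gradient with respect to $Q$. Hence a minimizer satisfies the first-order condition in every block and is a KKT point.

The matrix $(c_{kk'})$ is positive semidefinite, and the rows of $Q$ average to $(1/K,\dots,1/K)$. Keeping only the pairs $i,l\ge2$ and applying Jensen's inequality, we get
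\[
E\ge\binom{N-1}2\frac1{K^2}\sum_{k,k'}c_{kk'}=\frac{(N-1)(N-2)}{N^2}\,U\ge\Big(1-\frac3N\Big)U.\qedhere
\]
\end{proof}

By Corollary~\ref{cor:two} and the last inequality in Theorem~\ref{thm:local}(2), this point captures a fraction $O(N^{-1/3})$ of $G^*$ for every density. If $\rho$ consists of $N$ unit balls with one electron each, then $G^*/U\to1$ as the balls move apart, and the fraction is eventually at most $4/N$. For $N\ge3$ the point is not feasible for \eqref{eq:mpgcc}, but it exists however large the penalty parameter is.

\subsection{A Stationary State That Is Not Optimal}

The fractions in Theorem~\ref{thm:local} cannot be raised to $1$. Let $N=4$, and let $\mu$ be uniform on the unit sphere, so that $U=8$. In terms of the height $z$ and the longitude $\varphi$, put
\[
T(z,\varphi):=\Big(z',\ \varphi+\arccos\frac{-zz'}{\sqrt{(1-z^2)(1-z'^2)}}\Big),\qquad z':=z-\operatorname{sgn}z .
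\]
Since $z^2+z'^2\le1$, this map is defined almost everywhere. It preserves $\mu$ and satisfies $Tx\perp x$. The Monge plan $(x,Tx,-x,-Tx)$ thus places the electrons at the corners of a square on a great circle.

For unit vectors $y$ and $v$ we have $|y-v|^2+|y+v|^2=4$, so $|y-v|^{-1}+|y+v|^{-1}\ge\sqrt2$ by convexity. Hence $V_i(\x,y)\ge\frac12+\sqrt2$, with equality at $y=x_i$. The multipliers $\lambda_i=\frac12+\sqrt2$ and $u_i=0$ have zero residual, both for this plan and for its symmetrization. The energy is $1+2\sqrt2$, whereas a randomly rotated regular tetrahedron has energy $6\sqrt{3/8}$. Therefore $G/G^*<0.965$.

\section{Conclusions}\label{sec:concl}

Stationary states of the Monge-like program need not be optimal, but they retain a fixed share of the indirect energy, up to the mesh and first-electron corrections in Theorem~\ref{thm:local}. General KKT points of the penalty problem do not. A local solver thus acquires a guarantee independent of its initialization if it ends at a stationary tuple of permutations and then treats the first electron as one more block. The best universal fraction in Theorem~\ref{thm:local}(1) lies between $1/41$ and $0.965$. Its value remains open, as do the extension to unequal masses and the question of whether the first-electron correction can be dropped for every $N$.

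\appendix

\section{Preliminaries}\label{app:prelim}

Two balls of radius $r$ whose centers are $s\le2r$ apart intersect in volume $\pi(\frac43r^3-r^2s+\frac1{12}s^3)$. Integration over $r$ gives the formula of \cite{FL},
\begin{equation}\label{eq:FL}
\frac1{|x-y|}=\int\one_B(x)\one_B(y)\dd\tau(B).
\end{equation}
For a ball $B$, write $a:=\rho(B)$ and $n:=\sum_i\one_B(x_i)$, so that $\E n=a$.

\begin{lemma}\label{lem:balls}
Every plan of finite energy satisfies $G\le\Psi$ and $G+\Psi\le\int\E\min\{n,a\}\dd\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:FL}, $2U=\int a^2\dd\tau$ and $2E=\int\E[n(n-1)]\dd\tau$. Hence $2G=\int(a-\Var n)\dd\tau$. Put $f:=\{a\}$. An integer random variable with mean $a$ has variance at least $f(1-f)$, which gives $G\le\Psi$.

Every integer $k$ satisfies $|k-a|\le(k-a)^2+f(1-f)$. Indeed, equality holds for $k=\lfloor a\rfloor$ and $k=\lfloor a\rfloor+1$, and $|k-a|\ge1$ for all other $k$. Therefore
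\[
2\,\E\min\{n,a\}=2a-\E|n-a|\ge(a-\Var n)+\psi(a).
\]
Integration against $\tau$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:size}
We have $U\le128N^{2/3}\Psi$ and $\sqrt\theta\,\Psi\le\frac83\eps$.
\end{lemma}

\begin{proof}
Let $\psi_0(t):=t^2/2$ for $t\le1$ and $\psi_0(t):=t-\frac12$ for $t\ge1$. This function is convex, increasing and at most $\psi$. Write $a(z,r):=\rho(B(z,r))$ and $r':=N^{-1/3}r$. If $x\in B(z,r)$, then $B(x,r')\subset B(z,2r)$. So the mean of $a(\cdot,r')$ over $B(z,2r)$ is at least $a(z,r)/(8N)$, a number not exceeding $1$. Jensen's inequality and integration over $z$ give
\[
\int\psi_0\big(a(z,r')\big)\dd z\ge\frac1{128N^2}\int a(z,r)^2\dd z .
\]
Integrating against $\pi^{-1}r'^{-5}\dd r'=N^{4/3}\pi^{-1}r^{-5}\dd r$ proves the first claim.

The second claim is trivial in the continuous setting. In the discrete one, we use $\psi(a)\le a\min\{1,(2r)^d\|\rho\|_\infty\}$ and $\int a(z,r)\dd z=\frac{4\pi}3r^3N$ to obtain
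\[
\Psi\le\frac{2N}3\int_0^\infty\min\{1,(2r)^d\|\rho\|_\infty\}\frac{\mathrm dr}{r^2}=\frac{4d}{3(d-1)}N\|\rho\|_\infty^{1/d}\le\frac83N\|\rho\|_\infty^{1/d}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

The argument passes through the following object.

\begin{definition}
A \emph{cover} of a state consists of nonnegative measurable functions $p_i(\x)$, $q(\x,y)$ and $v_i(y)$ such that
\begin{equation}\label{eq:cover}
\frac1{|x_i-y|}\le p_i(\x)+q(\x,y)+v_i(y),\qquad i=1,\dots,N,
\end{equation}
for $\gamma\otimes\mu$-almost every $(\x,y)$. Its \emph{weight} is
\[
W:=\sum_i\E p_i+\E\int q\dd\rho+\sum_i\int v_i\dd\mu .
\]
The cover is \emph{simple} if all $v_i$ vanish.
\end{definition}

We show that multipliers produce a cover of small weight (Lemma~\ref{lem:light}) and that every cover has large weight (Lemma~\ref{lem:heavy}). We then bound the energy of the first electron (Lemma~\ref{lem:first}). Put $\Theta:=(1+2\sqrt\theta)/(1-2m)$, which equals $1$ in the continuous setting.

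\begin{lemma}[Covers from Multipliers]\label{lem:light}
Given a state and multipliers, there is a cover with $W\le3\Theta(2G+\Delta)+2\pi\eps$. If $u_1=\dots=u_N$, there is a simple cover with $W\le\Theta(2G+\Delta)+2\pi\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: the averaged slack.} Let $\bar\lambda$ and $\bar u$ be the averages of $\lambda_i$ and $u_i$ over $i$. Put
\[
b:=V-\bar\lambda-\bar u,\qquad A_i:=\bar\lambda-\lambda_i,\qquad\Gamma_i:=\bar u-u_i .
\]
Then $\sum_iA_i=0$ and $\sum_i\Gamma_i=0$, and \eqref{eq:dual} gives
\begin{equation}\label{eq:slack}
w(x_i,y)\le b(\x,y)+A_i(\x)+\Gamma_i(y)\qquad\text{on }F.
\end{equation}
Averaging over $i$ shows that $b\ge0$ on $F$. By \eqref{eq:sums}, $\E\int b\dd\rho=2U-(2E-\Delta)=2G+\Delta$. In the discrete setting, the occupied cells contribute to this integral the amount
\[
m\sum_l\E\,b(\x,x_l)\ge m\Big(\sum_lE_l-(2E-\Delta)\Big)=m\Delta\ge0 .
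\]
Hence, in both settings,
\begin{equation}\label{eq:S}
0\le S:=\E\int b\,\one_F\dd\rho\le2G+\Delta .
\end{equation}
On $F$ we have $\sum_i|A_i+\Gamma_i|=2\sum_i(A_i+\Gamma_i)_-\le2Nb$ by \eqref{eq:slack}. Therefore
\begin{equation}\label{eq:Z}
\sum_i\E\int|A_i+\Gamma_i|\,\one_F\dd\mu\le2S .
\end{equation}

\emph{Step 2: separating the variables.} Let $t_i$ be a median of the equal mixture of the laws of $A_i$ under $\gamma$ and $-\Gamma_i$ under $\mu$. For $t>t_i$, the numbers $\pi_1:=\PP(A_i>t)$ and $\pi_2:=\mu(-\Gamma_i>t)$ satisfy $\pi_1+\pi_2\le1$. By \eqref{eq:sections}, the set of $(\x,y)\in F$ at which exactly one of $A_i(\x)$ and $-\Gamma_i(y)$ exceeds $t$ has $\gamma\otimes\mu$-measure at least
\[
(1-m)(\pi_1+\pi_2)-2\pi_1\pi_2\ge\big(\tfrac12-m\big)(\pi_1+\pi_2).
\]
The same holds for $t<t_i$, using the events $A_i<t$ and $-\Gamma_i<t$. Integration over $t$ gives
\[
\big(\tfrac12-m\big)\Big(\E|A_i-t_i|+\int|\Gamma_i+t_i|\dd\mu\Big)\le\E\int|A_i+\Gamma_i|\,\one_F\dd\mu .
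\]
Set $p_i:=(A_i-t_i)_+$, $q:=b\one_F$ and $v_i:=(\Gamma_i+t_i)_+$. Since $\sum_i\big(\E(A_i-t_i)+\int(\Gamma_i+t_i)\dd\mu\big)=0$, the positive parts account for half of the sum of the absolute values. With \eqref{eq:Z}, this gives
\[
\sum_i\E p_i+\sum_i\int v_i\dd\mu\le\frac{2S}{1-2m}.
\]
So these functions have weight at most $3S/(1-2m)$, and $w(x_i,y)\le p_i+q+v_i$ on $F$.

If the $u_i$ coincide, then $\Gamma_i=0$. In this case take $p_i:=A_i-\min_lA_l$, $q:=(b+\min_lA_l)\one_F$ and $v_i:=0$. By \eqref{eq:slack}, these functions are nonnegative and $w(x_i,y)\le p_i+q$ on $F$. By \eqref{eq:sections} and $\sum_iA_i=0$, we have $(1-m)\sum_i\E p_i+\E\int q\dd\rho=S$. So their weight is at most $S/(1-m)$. In view of \eqref{eq:S}, this proves the lemma in the continuous setting.

\emph{Step 3: removing the cell averages.} In the discrete setting, let $\ell:=h/\sqrt\theta\ge h$. Multiply all the functions by $1+2\sqrt\theta$, and then add to $q$ the term
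\[
q_0(\x,y):=\sum_{l:\,|x_l-y|\le\ell}\frac1{|x_l-y|}.
\]
If some electron lies within distance $\ell$ of $y$, then $q_0\ge\max_i|x_i-y|^{-1}$. Otherwise $y$ is vacant, and $w(x_i,y)\ge(|x_i-y|+2h)^{-1}\ge(1+2\sqrt\theta)^{-1}|x_i-y|^{-1}$ for all $i$. In both cases \eqref{eq:cover} holds. Finally,
\[
\E\int q_0\dd\rho\le2\pi N\|\rho\|_\infty\ell^{d-1}=2\pi N\|\rho\|_\infty^{1/d}\theta^{(d-1)/2}\le2\pi\eps.\qedhere
\]
\end{proof}

\begin{lemma}[Lower Bound on the Weight]\label{lem:heavy}
Every cover satisfies $G+\Psi\le7W$. Every simple cover satisfies $G+\Psi\le\frac{14}3W$.
\end{lemma}

\begin{proof}
For $B=B(z,r)$ and $t\ge0$, let $\chi_B(x,t)$ equal $1$ if $x\in B$ and $t(r+|x-z|)\ge1$, and $0$ otherwise. The substitution $z=x+r\xi$ gives
\begin{equation}\label{eq:chi}
\int\chi_B(x,t)\dd\tau(B)=\frac t\pi\int_{|\xi|\le1}(1+|\xi|)\dd\xi=\frac73\,t .
\end{equation}
If $x_i,y\in B$, then $|x_i-y|$ is at most $r+|x_i-z|$ and at most $r+|y-z|$. One of the three terms on the right of \eqref{eq:cover} is at least $1/(3|x_i-y|)$. Hence
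\[
1\le\chi_B(x_i,3p_i)+\chi_B(y,3q)+\chi_B(y,3v_i).
\]
Balls with $a=0$ have $\min\{n,a\}=0$, so let $a>0$. Sum over the $n$ electrons in $B$, integrate over $y\in B$ against $\rho$, and divide by $\max\{n,a\}$. This gives
\[
\min\{n,a\}\le\sum_i\chi_B(x_i,3p_i)+\int\chi_B(y,3q)\dd\rho+\sum_i\frac{\one_B(x_i)}a\int\chi_B(y,3v_i)\dd\rho .
\]
The last integrals do not depend on $\x$, and every electron satisfies $\PP(x_i\in B)=a/N$. So the last sum has expectation $\sum_i\int\chi_B(y,3v_i)\dd\mu$. Now take expectations, integrate against $\tau$, and use \eqref{eq:chi}. We obtain $\int\E\min\{n,a\}\dd\tau\le7W$, and Lemma~\ref{lem:balls} proves the first claim. A simple cover has only two terms, so the factor $3$ can be replaced by $2$.
\end{proof}

\begin{lemma}[The First Electron]\label{lem:first}
Every stationary state satisfies $E_1\le32L^2U/N$.
\end{lemma}

\begin{proof}
Let $\x'$ be an independent copy of $\x$, and let $i\ge2$. Consider the event that $x_i'$ is vacant for $\x$ and $x_i$ is vacant for $\x'$. On it, \eqref{eq:dual} bounds
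\[
V_i(\x,x_i)+V_i(\x',x_i')-V_i(\x,x_i')-V_i(\x',x_i)
\]
by the sum of the slacks of \eqref{eq:dual} at $(\x,x_i)$ and $(\x',x_i')$. That sum is nonnegative and has mean $2\Delta_i$, which can be made arbitrarily small by \eqref{eq:inf}. Hence, almost surely on this event,
\begin{equation}\label{eq:swap}
V_i(\x,x_i)\le V(\x,x_i')+V(\x',x_i).
\end{equation}
Put $M:=\int V(\x,y)\dd\mu(y)$ and $M':=V(\x',x_1)$. Both have mean $2U/N$. Let $J$ be the set of $i\ge2$ for which the event above occurs and $V(\x,x_i')\le4M$. By Markov's inequality and \eqref{eq:sections},
\begin{equation}\label{eq:J}
\PP(i\in J\mid\x)\ge1-\tfrac14-2m\ge\tfrac14 .
\end{equation}

Call $l\in J$ \emph{eligible} for $k$ if $w(x_1,x_l)\le L\,w(x_1,x_k')$. For $k=1,\dots,N$ in turn, let $k$ claim the $L$ unclaimed eligible indices $l$ with the largest values of $w(x_k',x_l)$, or all of them if there are fewer than $L$. Let $J_1$ be the set of claimed indices and $J_0:=J\setminus J_1$. By eligibility,
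\begin{equation}\label{eq:claimed}
\sum_{l\in J_1}w(x_1,x_l)\le L^2M'.
\end{equation}

Suppose that $J_0\ne\emptyset$, and let $i\in J_0$ maximize $w(x_1,x_i)$. If $i$ is not eligible for $k$, then \eqref{eq:quasi} gives $w(x_i,x_k')\le L\,w(x_1,x_k')$. If it is eligible, then $k$ has claimed $L$ indices $l$ with $w(x_k',x_l)\ge w(x_k',x_i)$. Each of them satisfies $w(x_i,x_k')\le L\,w(x_i,x_l)$ by \eqref{eq:quasi}. Summing over $k$ gives
\[
V(\x',x_i)\le LM'+\sum_{l\in J_1}w(x_i,x_l).
\]
Insert this into \eqref{eq:swap} and cancel the sum over $J_1$, which is almost surely finite. We get
\[
w(x_1,x_i)+\sum_{l\in J_0\setminus\{i\}}w(x_i,x_l)\le4M+LM'.
\]
By the choice of $i$ and \eqref{eq:quasi}, $w(x_1,x_l)\le L\,w(x_i,x_l)$ for $l\in J_0\setminus\{i\}$. So $\sum_{l\in J_0}w(x_1,x_l)\le4LM+L^2M'$. Together with \eqref{eq:claimed}, this yields in every case
\[
\sum_{l\in J}w(x_1,x_l)\le4LM+2L^2M'.
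\]
Taking expectations and using \eqref{eq:J}, we conclude that $\frac14E_1\le(4L+2L^2)\,2U/N\le8L^2U/N$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:electro}]
By approximation, assume that all $p_i$ and $q_j$ are positive. Let $z$ range over the $2N$ points. Give it the charge $s_z=1$ and the weight $t_z=p_i$ if $z=x_i$, and $s_z=-1$, $t_z=q_j$ if $z=y_j$. Put
\[
\kappa_1:=1+\sqrt2,\qquad\kappa_2:=1+1/\sqrt2,\qquad\kappa:=\kappa_1+\kappa_2 .
\]
Then $1/\kappa_1+1/\kappa_2=1$ and $\kappa-\kappa_1/2=\frac32+\sqrt2$. For each pair $(i,j)$, define
\[
r_{ij}:=\frac1{\kappa_1p_i+\kappa_2q_j},\qquad r_{ij}':=\frac1{\kappa_1q_j+\kappa_2p_i}.
\]
The product $(p_i+q_j)(r_{ij}+r_{ij}')$ is a convex function of $p_i/(p_i+q_j)\in[0,1]$ that equals $1$ at both ends. Hence $r_{ij}+r_{ij}'\le1/(p_i+q_j)\le|x_i-y_j|$.

Choose $\eta>0$ smaller than all these radii and such that the balls $B(z,\eta)$ are disjoint. Let
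\[
g(\xi):=\max_z\frac{\one\{\eta\le|\xi-z|\le1/(\kappa_1t_z)\}}{|\xi-z|^2},
\]
and let $d_g$ be the infimum of $\int g\dd s$ over polygonal paths with given ends. A path from $B(x_i,\eta)$ to $B(y_j,\eta)$ crosses the disjoint shells $\eta<|\xi-x_i|<r_{ij}$ and $\eta<|\xi-y_j|<r_{ij}'$. On them, $g$ is at least $|\xi-x_i|^{-2}$ and $|\xi-y_j|^{-2}$, respectively. Hence
\[
d_g\big(B(x_i,\eta),B(y_j,\eta)\big)\ge\frac2\eta-\frac1{r_{ij}}-\frac1{r_{ij}'}=\frac2\eta-\kappa(p_i+q_j).
\]
It follows that the function
\[
\zeta(\xi):=\max_i\Big\{\frac1\eta-\kappa p_i-d_g\big(\xi,B(x_i,\eta)\big)\Big\}
\]
satisfies $s_z\zeta\ge1/\eta-\kappa t_z$ on $B(z,\eta)$ for every $z$. The function $g$ is bounded, has compact support, and is continuous off finitely many spheres. So $\zeta$ is Lipschitz, it is constant outside a large ball, and $|\nabla\zeta|\le g$ almost everywhere. In particular,
\[
\int|\nabla\zeta|^2\le4\pi\sum_z\Big(\frac1\eta-\kappa_1t_z\Big).
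\]

Spread each charge uniformly over $\partial B(z,\eta)$. Let $\nu$ be the resulting signed measure and $\phi$ its Coulomb potential. Denote the left side of the asserted inequality by $\mathcal E$. Newton's theorem gives $\frac1{8\pi}\int|\nabla\phi|^2=\mathcal E+N/\eta$. Since $\nu$ has total charge zero, $\int\nabla\phi\cdot\nabla\zeta=4\pi\int\zeta\dd\nu$. Expanding $\int|\nabla\phi-\nabla\zeta|^2\ge0$, we get
\[
\mathcal E+\frac N\eta\ge\int\zeta\dd\nu-\frac1{8\pi}\int|\nabla\zeta|^2
\ge\sum_z\Big(\frac1\eta-\kappa t_z\Big)-\frac12\sum_z\Big(\frac1\eta-\kappa_1t_z\Big).
\]
The right side equals $N/\eta-(\frac32+\sqrt2)\sum_zt_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Lemma~\ref{lem:balls} gives $G\le G^*\le\Psi$. Since $m\le\theta^2$ and $\theta\le\frac12$, we have $0\le1-1/\Theta\le2\sqrt\theta+2m\le3\sqrt\theta$. By Lemma~\ref{lem:size}, every real number $H\le2\Psi$ therefore satisfies
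\begin{equation}\label{eq:Theta}
H\le H/\Theta+16\eps .
\end{equation}

(1) Lemmas~\ref{lem:light} and \ref{lem:heavy} give $G+\Psi\le21\Theta(2G+\Delta)+14\pi\eps$. By \eqref{eq:Theta} with $H=G+\Psi$,
\[
G+\Psi\le21(2G+\Delta)+(14\pi+16)\eps ,
\]
and $14\pi+16<60$.

(2) Take the simple cover of Lemma~\ref{lem:light}. Draw $(y_1,\dots,y_N)$ from an optimal plan, independently of $\x$. Since $E$, $E^*$ and $U$ are finite, the $2N$ points are almost surely distinct. Each pair $(\x,y_j)$ has law $\gamma\otimes\mu$. So Theorem~\ref{thm:electro} applies almost surely with $p_i=p_i(\x)$ and $q_j=q(\x,y_j)$. Its left side has expectation $E+E^*-2U$, whence
\[
G+G^*\le\big(\tfrac32+\sqrt2\big)W\le\big(\tfrac32+\sqrt2\big)\big(\Theta(2G+\Delta)+2\pi\eps\big).
\]
Now use \eqref{eq:Theta} with $H=G+G^*$, and note that $(3+2\sqrt2)\pi+16<35$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
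By \eqref{eq:inf}, a stationary state has multipliers with $\Delta$ arbitrarily close to $\delta_1$. Theorem~\ref{thm:error}(1) then gives
\[
G^*\le\Psi\le41G+21\delta_1+60\eps .
\]
This implies (1). Since $\delta_1\le E_1$, Lemmas~\ref{lem:first} and \ref{lem:size} give (2).

For (3), take multipliers $\lambda_2,u_2$ with $\Delta_2$ arbitrarily small. For each $i$, choose a permutation $\Pi_i$ of the coordinates that preserves $\gamma$ and satisfies $(\Pi_i\x)_2=x_i$. Then $V_2(\Pi_i\x,y)=V_i(\x,y)$. So $\lambda_i:=\lambda_2\circ\Pi_i$ and $u_i:=u_2$ are multipliers with $\Delta=N\Delta_2$. Apply Theorem~\ref{thm:error}(2) and let $\Delta_2\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The upper bound is in Lemma~\ref{lem:balls}. For the lower bound, take an optimal plan in the continuous setting and symmetrize it. The result is optimal, hence stationary. As in the preceding proof, it has multipliers with $u_1=\dots=u_N$ and arbitrarily small $\Delta$. The statements on simple covers in Lemmas~\ref{lem:light} and \ref{lem:heavy} give $G^*+\Psi\le\frac{14}3\cdot2G^*$, that is, $\Psi\le\frac{25}3G^*$.
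\end{proof}

\end{document}
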